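# Optimal Trade-off between Computation and Regret for Learning Linear Mixture CMDPs with Adversarial Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much computation is needed to learn linear mixture constrained Markov decision processes (CMDPs) with adversarial rewards under full-information feedback. The PD-POWERS algorithm of Yu, Bae and Lee has $\widetilde O(\sqrt K)$ regret and violation over $K$ episodes, but on large state spaces its running time grows as $|A|K^2$. We prove that this growth is unavoidable. With horizon $H$, regret $R$ requires $\Omega(|A|H^3K^2\min\{|S|,K\}/R^2)$ evaluations of past reward functions. The bound holds even if the transitions are known and arbitrary computation between episodes is free, provided that this computation returns at most $|S|H/200$ bits. When rewards are given as short explicit circuits, we show that time $K^{2-o(1)}/R$ is necessary under the randomized Strong Exponential Time Hypothesis. Finally, we give a primal-dual algorithm that matches the first bound up to logarithmic factors when $|S|\ge K$.

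## I. Introduction

This paper concerns the computational cost of online learning in linear mixture CMDPs. Given rewards $r^1,\dots,r^K$, a constraint function $g$ and a threshold $b$, the agent competes with a solution $\pi^*$ of

$$\max_\pi\ \sum_{k=1}^K V_1^{r^k,\pi}(s_1)\quad\text{subject to}\quad V_1^{g,\pi}(s_1)\ge b. \tag{1}$$

Only the transitions are assumed to be linear. The rewards are arbitrary functions on a possibly huge state space.

The statistical side of this problem is well developed. Without constraints, [2], [3] obtained regret independent of $|S|$, and [3] reached the fixed-reward rate $\widetilde O(\sqrt{d^2H^3K})$ of [4] when the feature dimension $d$ is large. PD-POWERS [1] attains this rate for both regret and violation. Its complexity, however, is

$$O\big(\min\{d^3HK^2|A|,\ |S||A|K\}+d^3HK\big), \tag{2}$$

plus $O(HK)$ calls to an integration oracle [1, Remark 1]. The minimum reflects two implementations. One replays all earlier updates at each visited state, and the other maintains a table over all states. Occupancy-measure methods [5] also work with such tables.

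It is natural to look for a third implementation that compresses the past and runs in nearly linear time. We show that none exists, for this or any other algorithm. The main difficulty is the integration oracle, since a single call depends on the rewards at every state. Our contributions are as follows.

- We prove an unconditional lower bound on the number of reward evaluations, which we call *lookups* (Theorem 1). For $\widetilde O(\sqrt K)$ regret, both branches of (2) are optimal in $|S|$, $|A|$ and $K$. On large state spaces, nearly linear time forces nearly linear regret.
- We show that superlinear time remains necessary, under a standard hypothesis, when each reward has a public description of polylogarithmic size (Theorem 2).
- We give an algorithm that matches Theorem 1 on large state spaces (Theorem 3). It handles unknown transitions and the constraint, and it does not need Slater's condition.

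**Table I.** Lookups on large state spaces. The first two rows assume the high-dimensional regime of [1].

| Result | Access to rewards | Regret | Lookups |
|---|---|---|---|
| PD-POWERS [1] | lookups, oracle | $\widetilde O(\sqrt{d^2H^3K})$ | $O(\lvert A\rvert HK^2)$ |
| Theorem 3(i) | lookups, oracle | $\widetilde O(\sqrt{d^2H^3K})$ | $\widetilde O(\lvert A\rvert K^2/d^2)$ |
| Theorem 3(ii) | lookups only | $\widetilde O(R)$ | $\widetilde O(\lvert A\rvert H^3K^3/R^2)$ |
| Theorem 1 | lookups, summaries | $R$ | $\Omega(\lvert A\rvert H^3K^3/R^2)$ |

### A. Additional Related Works

The closest trade-offs between observations and regret concern a single state: label-efficient prediction [7], limited advice [8] and best-arm identification [9]. Time and memory lower bounds in terms of the number of experts appear in [10], [11]. The hardness result of [12] concerns linear value functions. To our knowledge, no earlier result gives a running-time lower bound superlinear in $K$ for the present setting. For linear CMDPs, [6] removes Slater's condition, also with running time quadratic in $K$. Its losses are linear, so our lower bounds do not apply to it.

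We borrow several techniques. Deriving time–space trade-offs from direct product theorems is standard [13], [14]. Error-tolerant batch evaluation along a polynomial curve comes from [16], [17]; see also [18]. Our action sampler is an approximate version of the exponential Bernoulli race of [19]. Using the trivial lower bound on regret to control violation follows [20], [6].

## II. Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. The projection of $x$ onto $[u,v]$ is $[x]_{[u,v]}$, and $\odot$ is the coordinatewise product. The notation $\widetilde O$ hides logarithms of $|S|,|A|,d,H,K,B$ and $1/\delta$.

**Finite-Horizon CMDP.** The state and action sets $S,A$ are finite, $H,K,|A|\ge2$, and every episode starts at $s_1$. The functions $r_h^k$ and $g_h$ take values in $[0,1]$, and $g$ is known. The reward $r^k$ is chosen before episode $k$ and revealed after it. The expected sum of $\ell$ under a policy $\pi$ is $V_1^{\ell,\pi}(s_1)$. We assume that (1) is feasible. For the agent's policies $\pi^k$, let

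$$\mathrm{Reg}(K)=\sum_{k}\big(V_1^{r^k,\pi^*}-V_1^{r^k,\pi^k}\big)(s_1),\qquad \mathrm{Vio}(K)=\Big[\sum_k\big(b-V_1^{g,\pi^k}(s_1)\big)\Big]_+ .$$

Our lower bounds allow randomized and history-dependent policies.

**Linear Mixture CMDP.** The transitions are $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h^*\rangle$, with $\phi$ known and $\|\theta_h^*\|_2\le B$. For every $V:S\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ has norm at most one. As in the setting of (2), we assume $\phi(s'|s,a)=\psi(s')\odot\mu(s,a)$. The integration oracle returns $\sum_{s'}\psi(s')V(s')$.

**Cost Model.** An agent whose running time is independent of $|S|$ cannot read whole reward tables. We give it two ways to learn about revealed rewards.

**Definition 1.** A *lookup* returns one entry $r_h^j(s,a)$ of a revealed reward, and may be made at any time. A *summary bit* is an arbitrary binary function of the agent's coins and the entire past, including all revealed reward tables. Summary bits may be requested only between episodes. All other computation and memory are free.

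PD-POWERS calls its oracle between episodes. With $w$-bit numbers, it therefore uses $O(dwHK)$ summary bits and $O(|A|HK^2)$ lookups.

We also consider *space-$M$ agents*. Such an agent reads everything for free between episodes, but carries only $M$ bits into each episode. It is charged only for lookups made during episodes.

## III. Proposed Construction

### A. The Hard Instance

Every transition is uniform on $S$, whatever the action. This is a known linear mixture model with $d=B=1$, and it can be padded to any dimension. Set $g\equiv1$ and $b=0$, so that every policy is feasible with margin $H$.

A *cell* is a pair $i=(h,s)$ with $h\ge2$. There are $N=|S|(H-1)$ cells. Each receives an independent, uniformly random action $a_i^*$. Rewards at step one are zero. Given $a^*$, all other entries are drawn independently, before the interaction, as

$$r_h^k(s,a)\sim\mathrm{Bernoulli}\big(\tfrac12+\Delta\,\mathbb 1\{a=a^*_{(h,s)}\}\big). \tag{3}$$

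### B. Challenges in Algorithm Design

An exponential-weights policy depends on a sum over all earlier episodes. Skipping episodes shortens this sum, but it also discards transition data, which costs factors of $d$ and $H$. Estimating the sum to constant accuracy is cheap, but it distorts the action probabilities by constant factors. We avoid both losses by sampling from the intended policy without computing its probabilities.

### C. Description of PD-SAMPLE

**Critic.** For $\ell\in\{r,g\}$, write $\ell^k$ for $r^k$ or $g$. A critic associates with episode $k$ functions $Q^\ell_{k,h}$ and $V^\ell_{k,h}(s)=\langle\pi_h^k(\cdot|s),Q^\ell_{k,h}(s,\cdot)\rangle$, with $V^\ell_{k,H+1}=0$. After the episode it returns estimates $\widehat Q^\ell_{k,h}$ and $\widehat v_k$. It has *range* $C$ and *bias* $R_0$ if the following conditions hold.

- **(C1)** With probability at least $1-6\delta$, we have $Q^\ell_{k,h}\ge\ell^k_h+P_hV^\ell_{k,h+1}$ everywhere, and $\sum_k(V^\ell_{k,1}-V_1^{\ell^k,\pi^k})(s_1)=\widetilde O(R_0)$.
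- **(C2)** The estimates $\widehat Q^\ell_{k,h}\in[0,C]$ and $\widehat v_k\in[-C,C]$ have conditional means $Q^\ell_{k,h}$ and $b-V^g_{k,1}(s_1)$.
- **(C3)** We have $\widehat Q^r_{k,h}=X_{k,h}+U_{k,h}$ with $X_{k,h}\in[0,1]$ and $U_{k,h}\in[0,C]$. Evaluating $X_{k,h}(s,a)$ takes one lookup. Evaluating $U_{k,h}$ or $\widehat Q^g_{k,h}$ takes none.

Let $\iota=\log(3|S||A|HK^2/\delta)$.

> **Algorithm 1: PD-SAMPLE**
>
> **Require:** regret target $R$; violation target $W\le R$; a critic with range $C$.
>
> **Initialize:** $\eta\leftarrow H/W$; $\kappa\leftarrow W/R$; $\Lambda\leftarrow7\iota W$; $Y_1\leftarrow0$; $I\leftarrow\emptyset$.
>
> For $k=1,\dots,K$:
>
> 1. Define $\pi_h^k(a|s)\propto\exp\big(\eta\sum_{j\in I}(\kappa\widehat Q^r_{j,h}+Y_j\widehat Q^g_{j,h})(s,a)\big)$.
> 2. Play the episode, drawing actions with the sampler below.
> 3. Obtain the critic's estimates and add $k$ to $I$.
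> 4. Set $Y_{k+1}\leftarrow[Y_k+\widehat v_k/(C\sqrt K)]_{[0,1]}$.
> 5. If $\sum_{j\in I}\widehat v_j\ge2\Lambda$, start a new *phase*: $\kappa\leftarrow\kappa/2$ and $I\leftarrow\emptyset$.

**Action Sampling** (Line 2). If $I$ is empty, draw a uniform action. Otherwise, the exponent at $(h,s)$ is

$$F(a)=\lambda_1\,\mathbb E_j\big[X_{j,h}(s,a)\big]+\lambda_2\,\mathbb E_j\Big[\frac{(\kappa U_{j,h}+Y_j\widehat Q^g_{j,h})(s,a)}{2C}\Big],$$

where $j$ is uniform on $I$. Both bracketed variables lie in $[0,1]$, and

$$\lambda_1=\eta\kappa|I|\le HK/R,\qquad \lambda_2=2\eta C|I|\le2HCK/W. \tag{4}$$

Fix an accuracy $\xi\in(0,1)$, and put $\xi'=\xi/(|A|+2\lambda_1+2\lambda_2)$. A *draw* $Z(a)$ estimates $F(a)$ by replacing the $i$-th expectation with an average of $n_i=\lceil8\lambda_i^2\log(4/\xi')\rceil$ fresh samples.

The sampler first takes one draw $z(a)$ for each action. It then repeats the following trial until it accepts. Propose $a$ with probability proportional to $e^{z(a)}$, and toss a $\mathrm{Poisson}(2)$ number of coins. Each coin uses a fresh draw and shows heads with probability $[(z(a)+1-Z(a))/2]_{[0,1]}$. Accept $a$ if no coin shows heads.

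## IV. Analysis

We state the results and outline their proofs, which are completed in the appendices. Our main result is the following.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $|S|\ge40$, $0<R\le HK/128$ and $M\le|S|H/200$. Suppose that, on the CMDP of Section III-A, an agent has expected regret at most $R$ and makes at most $T$ lookups in expectation, for every fixed sequence of $\{0,1\}$-valued rewards.*

*(i) If it uses at most $M$ summary bits, then*
$$T\ge c\,|A|H^3K^2\min\{|S|,K\}/R^2 .$$

*(ii) If it is a space-$M$ agent, then $T\ge c\,|A|H^3K^3/R^2$.*

In particular, regret $\widetilde O(\sqrt{d^2H^3K})$ requires $\widetilde\Omega(|A|K\min\{|S|,K\}/d^2)$ lookups. Part (i) allows all the oracle calls of PD-POWERS once $|S|$ exceeds a constant multiple of $dwK$. The threshold on $M$ in part (ii) is sharp up to a factor $O(\log|A|)$, since $|S|H\lceil\log_2|A|\rceil$ bits can store an action for every step and state.

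Next we let the agent inspect the code of each reward. An *explicit instance of size $\sigma$* lists at most $K$ states as $\sigma$-bit strings, and reveals each reward as a Boolean circuit of size at most $\sigma$.

**Assumption 1 (Orthogonal Vectors).** For no $\zeta>0$ can a randomized algorithm decide in time $O(n^{2-\zeta})$ whether two sets of $n$ vectors in $\{0,1\}^{\lceil\log^2n\rceil}$ contain an orthogonal pair, one vector from each set.

This follows from the randomized Strong Exponential Time Hypothesis [15].

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\rho\in[1/2,1)$ and $\zeta>0$. No oracle-free agent has expected regret $O(K^\rho)$ and running time $K^{2-\rho-\zeta}\sigma^{O(1)}$ on all explicit instances. This holds even for $H=|A|=2$, $d=1$ and known transitions.*

The last result shows that Theorem 1 is tight.

**Theorem 3.** *Run Algorithm 1 with one of the two critics of Appendix C.*

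*(i) The exact critic requires $K\ge d^3H^3$, makes $O(HK)$ oracle calls between episodes, and has $R_0=\sqrt{d^2H^3K}+\sqrt{dH^4K}$.*

*(ii) The simulated critic accesses rewards only by lookups and has $R_0=\widetilde O(Bd^2H^3\sqrt K)$.*

*If $R_0\le W\le R\le HK$, then with probability at least $1-8\delta$,*
$$\mathrm{Reg}(K)=\widetilde O(R),\qquad\mathrm{Vio}(K)=\widetilde O(W).$$
*The expected number of lookups is $\widetilde O(|A|H^3K^3/R^2)$. With the feature access described in Appendix C, the expected number of arithmetic operations is $\mathrm{poly}(d,H,B)\cdot\widetilde O(|A|K^3/W^2)$.*

Take $\delta=1/K$. For $|S|\ge K$ and $\mathrm{poly}(d,H,B,\iota)\sqrt K\le R\le HK/128$, Theorems 1(i) and 3(ii) show that the optimal number of lookups is

$$\widetilde\Theta\big(|A|H^3K^3/R^2\big).$$

If the reward is known to be fixed, the algorithm in (ii) needs only $O(|A|HK)$ lookups, because $X_{j,h}$ does not depend on $j$. Changing rewards therefore cost a factor of order $K$ in lookups, although they leave the $\sqrt K$ regret rate unchanged.

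### A. Limitations of State-by-State Analysis

Finding $a_i^*$ in one cell takes $\Omega(|A|/\Delta^2)$ samples [9]. One would like to charge this cost at every visit, on the grounds that a short summary says little about a random cell. That argument is incomplete. A summary can direct the agent to unrepresentative entries, so its lookups are no longer independent samples. Lookups in other cells can also help decode the summary, for example when it stores parities of the best actions.

### B. Our Analysis

We freeze the agent before a typical episode and run $|S|$ copies that together visit every cell. Low regret means that the copies recover most of $a^*$. Without summaries, this event is so unlikely that we can take a union bound over all possible summaries.

**Lemma 1.** *Let $0<\Delta\le1/2$. Suppose that a deterministic procedure makes at most $10^{-4}N|A|/\Delta^2$ lookups in the rewards (3) and outputs one action per cell. The probability that it outputs $a_i^*$ in at least $3N/4$ cells is at most $e^{-N/40}$.*

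For Theorem 2, regret controls only most states, whereas an orthogonal pair may involve a single vector. We bridge this gap by encoding the answers in a Reed–Solomon codeword and using the agent to compute most of its symbols.

Theorem 3 combines the next three lemmas. In Lemmas 3 and 4, actions are drawn exactly from $\pi^k$.

**Lemma 2.** *The sampler's output is within total variation $\xi$ of the distribution proportional to $e^{F}$. It uses at most $|A|+15$ draws in expectation.*

**Lemma 3.** *Both critics satisfy (C1)–(C3) with the stated $R_0$, and $R_0\ge HC\sqrt K$. Per episode, each uses at most $2H$ additional action samples and $O(|A|+H)$ additional lookups.*

**Lemma 4.** *If $W\ge HC\sqrt K$, then with probability at least $1-7\delta$, the regret against every feasible policy is at most $7\iota R+\widetilde O(R_0)$, and $\mathrm{Vio}(K)=\widetilde O(W+R_0)$.*

**Remark 1.** For $|S|\le K$ and rewards fixed in advance, Theorem 1(i) is tight up to $\mathrm{poly}(d,H,\iota)$. Split the episodes into $n$ equal blocks and hold the policy fixed within each. Pass one random episode per block to Algorithm 1, computing the policy and the exact critic with tables. This multiplies the expected regret and the violation of the $n$-episode run by $K/n$. It uses $n|S||A|H$ lookups, and $n=\mathrm{poly}(d,H,\iota)K^2/R^2$ suffices.

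## V. Limitations

Our results have three limitations. First, for explicit circuits and $\sqrt K$ regret, a gap remains between the lower bound $K^{3/2-o(1)}$ and the upper bound $\widetilde O(K^2)$. Second, Theorem 1 concerns unstructured rewards and oracle calls between episodes. Linear rewards can be summed in parameter space, and a unit-cost oracle used during an episode could perform the very summation being counted. Third, the arithmetic cost is tight only up to $\mathrm{poly}(d,H,B)$, and only for $W=R$.

## VI. Conclusion

We determined how many reward evaluations are needed to reach a given regret in large linear mixture CMDPs with adversarial rewards. In its high-dimensional regime, the lookups of PD-POWERS can be reduced by a factor of $d^2H$, and no further, up to logarithms. Its quadratic dependence on $K$ is inherent to the problem.

## Appendix A. Proof of Lemma 1

Call a pair $(i,a)$ an *arm*. We may assume that no entry is read twice. Given $a^*$, the successive answers from each arm are then i.i.d.

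Let $n_0=\lfloor1/(100\Delta^2)\rfloor$, and generate the run as follows. A table $\mathcal X$ holds the first $n_0$ answers of every arm. When the procedure requests answer $n_0+1$ from $(i,a)$, we perform the *test* "is $a_i^*=a$?". This and all later answers of that arm are generated from the test result and an independent seed. The law of the run is unchanged.

Each tested arm accounts for at least $n_0+1\ge1/(100\Delta^2)$ lookups. Hence there are at most $t=\lfloor N|A|/100\rfloor$ tests.

Let $\mathbb P_0$ be the law under which $\mathcal X$ consists of fair bits independent of $a^*$ and the seed. Given $a^*$, the two laws differ in $n_0N$ bits. Therefore

$$\mathbb E_0\big[(d\mathbb P/d\mathbb P_0)^2\big]=(1+4\Delta^2)^{n_0N}\le e^{0.04N}. \tag{5}$$

Under $\mathbb P_0$, fix $\mathcal X$ and the seed. The procedure becomes a decision tree of tests on a uniformly random $a^*$. A leaf is determined by the positions of its positive answers, so at most $\binom tj$ leaves have $j$ positive answers. No arm is tested twice. Thus a reachable leaf with $j$ positive answers fixes $j$ distinct coordinates of $a^*$.

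Let $Z$ be the number of correct outputs. The outputs are constant on a leaf. Dropping the conditions imposed by negative answers gives

$$\mathbb E_0\big[2^Z\mathbb 1\{\text{leaf}\}\big]\le(2/|A|)^j(1+1/|A|)^{N-j}.$$

Summing over leaves,

$$\mathbb E_0[2^Z]\le(3/2)^N(1+2/|A|)^t\le(3/2)^Ne^{0.02N}.$$

Since $\frac34\log2-\log\frac32>0.11$, Markov's inequality gives $\mathbb P_0(Z\ge3N/4)\le e^{-0.09N}$. By (5) and the Cauchy–Schwarz inequality, $\mathbb P(Z\ge3N/4)\le e^{(0.04-0.09)N/2}=e^{-N/40}$. ∎

## Appendix B. Proof of Lemma 2

By Hoeffding's inequality, the $i$-th term of a draw has error above $1/4$ with probability at most $2e^{-n_i/(8\lambda_i^2)}\le\xi'/2$. Hence $|Z(a)-F(a)|\le1/2$ except with probability $\xi'$. Condition on values $z$ with $|z(a)-F(a)|\le1/2$ for all $a$. This excludes probability at most $|A|\xi'$.

Let $p(a)$ be the probability that one coin shows heads, and put $\lambda=\lambda_1+\lambda_2$. The projection onto $[0,1]$ is inactive when $|Z(a)-F(a)|\le1/2$. It never moves its argument by more than $\lambda/2$, because $z(a),Z(a)\in[0,\lambda]$. Since $Z(a)$ is unbiased,

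$$|2p(a)-(z(a)+1-F(a))|\le\lambda\xi'.$$

A proposal $a$ is accepted with probability $e^{-2p(a)}$. The output law is thus proportional to $e^{z(a)-2p(a)}$, which is within a factor $e^{\pm\lambda\xi'}$ of $e^{F(a)-1}$. Its distance from the target is at most $1-e^{-2\lambda\xi'}\le2\lambda\xi'$. The total error is at most $(|A|+2\lambda)\xi'=\xi$.

For every $z$, a trial accepts with probability at least $e^{-2}$ and uses two draws on average. Wald's identity bounds the expected number of draws by $|A|+2e^2$. ∎

## Appendix C. Proof of Lemma 3

**The exact critic.** Take the functions of Lemma 5. Set $\widehat Q=Q$, $\widehat v_k=b-V^g_{k,1}(s_1)$ and $C=H$. Conditions (C1) and (C2) hold, and $R_0\ge H^2\sqrt K$.

For (C3), write $Q^r_{k,h}=[r_h^k+u_{k,h}]_{[0,H-h+1]}$. Let $U_{k,h}=[u_{k,h}]_{[0,H-h+1]}$ and $X_{k,h}=Q^r_{k,h}-U_{k,h}$. Projection is monotone and 1-Lipschitz, so $X_{k,h}\in[0,1]$. Both $u_{k,h}(s,a)$ and $Q^g_{k,h}(s,a)$ are computed from $\mu(s,a)$, $g_h(s,a)$ and stored parameters in $O(d^2)$ operations.

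As in [1], we use exact real arithmetic. A regression target $V^\ell_{k,h+1}(s')$ is obtained after the episode by calling the oracle on $V^\ell_{k,h+1}\mathbb 1_{\{s'\}}$. To compute $V^g_{k,1}(s_1)$, we maintain $\pi^k_1(\cdot|s_1)$ explicitly, using $|A|$ lookups per episode.

**The simulated critic.**

*Feature access.* Discard zero coordinates and rescale so that $\sum_{s'}|\psi_i(s')|=1$ for every $i$. The positive or the negative part of $\psi_i$ has mass at least $1/2$. Taking $V$ to be the indicator of its support shows that $|\mu_i(s,a)|\le2$. Hence

$$P_h(\cdot|s,a)\le2Bd\,\nu,\qquad\text{where }\nu=\tfrac1d\textstyle\sum_i|\psi_i|.$$

A barycentric spanner [21] of the compact set $\{\sum_{s'}\psi(s')V(s'):V\in[0,1]^S\}$ gives functions $f_1,\dots,f_d:S\to[0,1]$ with the following property. For every $V\in[0,1]^S$, we have $\phi_V=\sum_jc_j\phi_{f_j}$ for some $|c_j|\le1$.

These objects do not depend on the rewards. For the count of arithmetic operations only, we assume that the vectors $\sum_{s'}\psi(s')f_j(s')$ are given. We also assume that sampling $\nu$ and evaluating $\psi,\mu,g,f_j$ take $\mathrm{poly}(d)$ operations.

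*Transition estimate.* For each $h$, run ridge regression with regularizer $1/B^2$. Let $\Sigma_{k,h}$ and $\widehat\theta_{k,h}$ be its Gram matrix and estimate before episode $k$, and put

$$u_{k,h}(s,a)=\max_j\|\phi_{f_j}(s,a)\|_{\Sigma_{k,h}^{-1}}.$$

After a transition $(s,a,s')$, add the covariate $\phi_{f_j}(s,a)$ and the response $f_j(s')$ for the maximizing $j$. By Lemma 6, with probability at least $1-\delta$ and for all $k,h$,

$$\|\widehat\theta_{k,h}-\theta_h^*\|_{\Sigma_{k,h}}\le\beta:=1+\sqrt{d\log(H(1+KB^2)/\delta)}.$$

We drop the index $k$. On this event, the signed kernel $\widehat P_h=\langle\phi,\widehat\theta_h\rangle$ satisfies $\|(\widehat P_h-P_h)(\cdot|s,a)\|_1\le2d\beta u_h(s,a)$. Let $\omega_h=2d\beta u_h+1/K$. In the manner of R-MAX [22], call $(s,a)$ *known* at step $h$ if $\omega_h(s,a)\le1/H$.

Let $m=\lceil4Bd\log K\rceil$. For $i\in[m]$, draw independent $y_i\sim\nu$ and $t_i\sim\mathrm{Unif}[0,1]$. Let $J_h(s,a)$ be the first $i$ with $2Bd\,t_i\nu(y_i)\le\widehat P_h(y_i|s,a)$, or $m$ if there is none. Define $\widetilde P_h(\cdot|s,a)$ as the law of $y_{J_h(s,a)}$.

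This is rejection sampling from the measure $p=[\widehat P_h]_{[0,2Bd\nu]}$. Truncation does not increase the $\ell_1$ error. At a known pair, $p$ therefore has mass at least $1/2$, and its normalization is within total variation $2d\beta u_h$ of $P_h$. All $m$ proposals fail with probability at most $e^{-m/(4Bd)}\le1/K$. Thus $\widetilde P_h$ is within total variation $\omega_h$ of $P_h$ at known pairs.

*Condition (C1).* Let $L_{H+1}=0$ and $L_h=1+(1+1/H)L_{h+1}$, so that $L_h\le2H$. Define

$$Q^\ell_h=\begin{cases}\ell_h+\omega_hL_{h+1}+\widetilde P_hV^\ell_{h+1}&\text{at known pairs},\\ \ell_h+L_{h+1}&\text{otherwise}.\end{cases} \tag{6}$$

By induction, $0\le Q_h^\ell\le L_h$. In both cases,

$$0\le Q_h^\ell-\ell_h-P_hV^\ell_{h+1}\le4H^2\min\{1,\omega_h\}.$$

By Lemma 7 with $\pi=\pi^k$, the bias of episode $k$ is at most $4H^2\,\mathbb E_{\pi^k}\sum_h\min\{1,\omega_h\}$. Lemma 6 and Cauchy–Schwarz bound the sum of $\min\{1,\omega_h\}$ over all observed steps by $\widetilde O(Hd\beta\sqrt{dK})$. With probability at least $1-\delta$, Azuma's inequality transfers this bound to the expectations. The total bias is $\widetilde O(d^2H^3\sqrt K)$.

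*Conditions (C2) and (C3).* A *rollout* follows $\pi^k$ and $\widetilde P$ with fresh randomness. It collects the rewards and bonuses in (6), and stops after the first unknown pair. Started from $s$ at step $h$, its return lies in $[0,L_h]$ and has mean $V_h^\ell(s)$.

After episode $k$, draw and store one list $(y_i,t_i)_{i\le m}$ and a uniform pair $(h^\circ,i^\circ)\in[H]\times[m]$. Perform one rollout from $y_{i^\circ}$ at step $h^\circ+1$, with returns $G^r$ and $G^g$. Obtain $\widehat Q^\ell_h$ from (6) by replacing $\widetilde P_hV_{h+1}^\ell(s,a)$ with its unbiased estimate

$$Hm\,\mathbb 1\{h=h^\circ,\ J_h(s,a)=i^\circ\}\,G^\ell .$$

Let $\widehat v_k$ be $b$ minus the $g$-return of a second rollout, started from $s_1$ at step one.

Then (C2) holds with $C=4H^2m$, and (C3) holds with $X_{k,h}=r_h^k$. We take $R_0=dHC\sqrt K$. Since $B\ge1$ in any linear mixture model, this dominates the bias up to logarithms. The two rollouts use at most $2H$ action samples and $H$ further lookups. ∎

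## Appendix D. Proof of Lemma 4

Write $v_k=b-V^g_{k,1}(s_1)$. Let $F_{k,h}=\kappa Q^r_{k,h}+Y_kQ^g_{k,h}$, with the value of $\kappa$ in force during episode $k$. Define $\widehat F_{k,h}\in[0,2C]$ in the same way from the estimates.

Apply the Azuma–Hoeffding inequality with a union bound over intervals of episodes and over $(h,s,a)$. With probability at least $1-\delta$, on every interval,

$$\sum_k\big\langle\mathbb 1_a-\pi_h^k(\cdot|s),(F_{k,h}-\widehat F_{k,h})(s,\cdot)\big\rangle\le3C\sqrt{K\iota},$$

and both $\sum_kY_k(\widehat v_k-v_k)$ and $\sum_k(v_k-\widehat v_k)$ are at most $\frac32C\sqrt{K\iota}$. We work on this event and that of (C1).

Fix a feasible policy $\pi$ and a phase $I$, and put $\mathcal R_I=\sum_{k\in I}(V_1^{r^k,\pi}-V^r_{k,1})(s_1)$. Lemma 7, (C1) and feasibility give

$$\kappa\mathcal R_I+\sum_{k\in I}Y_kv_k\le\mathbb E_\pi\sum_h\sum_{k\in I}\big\langle(\pi_h-\pi_h^k)(\cdot|s_h),F_{k,h}(s_h,\cdot)\big\rangle .$$

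By Lemma 8, the right side is at most

$$H\Big(\frac{\log|A|}\eta+\frac{\eta KC^2}2+3C\sqrt{K\iota}\Big)\le W\Big(\log|A|+\frac12+3\sqrt\iota\Big).$$

Lemma 8 also gives $\sum_IY_k\widehat v_k\ge[\sum_I\widehat v_k]_+-C\sqrt K$. Since $\iota\ge\max\{1,\log|A|\}$, we conclude that

$$\kappa\mathcal R_I+\Big[\sum_{k\in I}\widehat v_k\Big]_+\le7\iota W=\Lambda. \tag{7}$$

Number the phases $0,\dots,n$, so that $\kappa=2^{-i}W/R$ in phase $i$. By (7) and Line 5, each phase $i<n$ has $\mathcal R_I\le-2^i\cdot7\iota R$. The last phase has $\mathcal R_I\le2^n\cdot7\iota R$. These bounds sum to $7\iota R$. Adding the bias in (C1) proves the regret bound.

We always have $\mathcal R_I\ge-CK$. Hence $2^i\le K$ for all $i<n$, and there are at most $2+\log_2K$ phases. Each has $\sum_I\widehat v_k\le2\Lambda+C$. Therefore $\sum_kv_k\le\widetilde O(W)$, and adding the bias proves the violation bound. ∎

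## Appendix E. Proof of Theorem 1

Use the rewards (3) with $\Delta=32R/(K(H-1))\le1/2$. Let $e_k$ be the expected fraction of steps $2,\dots,H$ in episode $k$ at which the agent misses the cell's best action. Let $q_k$ be the expected number of lookups during that episode.

Given $a^*$, the reward $r^k$ is independent of the trajectory of episode $k$. Comparing with the feasible policy that plays $a^*$ gives

$$R\ge\Delta(H-1)\sum_ke_k .$$

Thus $e_k$ averages at most $1/32$, and $q_k$ averages at most $T/K$. Some episode $k$ therefore satisfies both $e_k\le1/16$ and $q_k\le2T/K$.

Stop the agent just before this episode and make $|S|$ copies. Identify $S$ with $\mathbb Z_{|S|}$, and draw independent uniform shifts $x_2,\dots,x_H$. Present copy $t\in\mathbb Z_{|S|}$ with the states $s_1,x_2+t,\dots,x_H+t$. Each copy has the law of the real episode, and together the copies visit every cell exactly once. Their actions form a guess of $a^*$ with expected error fraction $e_k$.

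Count the lookups of all copies. In case (i), also count those made before episode $k$. The expected total is at most

$$\overline T=\begin{cases}T+2|S|T/K&\text{in case (i)},\\ 2|S|T/K&\text{in case (ii)}.\end{cases}$$

Apply Markov's inequality twice. With probability at least $1/2$, the guess is right in at least $3N/4$ cells and uses at most $4\overline T$ lookups.

Now fix the agent's coins, the shifts, and the states in all earlier episodes. These are independent of $a^*$ and the rewards, because transitions ignore actions. Each string in $\{0,1\}^M$ defines a deterministic lookup procedure:

- In case (i), simulate the agent from the start, answering its summary requests with successive bits of the string. Then run the copies.
- In case (ii), run the copies with the string as their initial memory.

Halt each procedure before it exceeds $4\overline T$ lookups. Whenever the real experiment succeeds, the procedure with the true string succeeds.

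Suppose that $4\overline T\le10^{-4}N|A|/\Delta^2$. Since $M\le N/100$ and $N\ge40$, Lemma 1 and a union bound give

$$\tfrac12\le2^Me^{-N/40}\le e^{-0.018N}<\tfrac12,$$

a contradiction. Hence $\overline T=\Omega(|S||A|H^3K^2/R^2)$. This proves (ii). Part (i) follows because there $\overline T\le3|S|T/\min\{|S|,K\}$. ∎

## Appendix F. Proof of Theorem 2

Suppose that such an agent exists. Let $\mathcal U,\mathcal V\subseteq\{0,1\}^D$ be sets of $n$ vectors, where $D=\lceil\log^2n\rceil$ and $n$ is large. Split $\mathcal V$ into $\widetilde O(n^\rho)$ groups of size $m=\lfloor n^{1-\rho}/\log^4n\rfloor$, repeating vectors to fill the last group.

**Encoding.** Let $\mathbb F$ be a field of characteristic two and size $q\in[2nD,4nD)$. Represent its elements in a basis over $\mathbb F_2$. For a group $y^1,\dots,y^m$, draw fair bits $\epsilon_1,\dots,\epsilon_m$, and set

$$p_j(x)=\epsilon_j\prod_{l:\,y^j_l=1}(1+x_l),\qquad f=\sum_{j=1}^mp_j .$$

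For $x\in\mathcal U$, the value $f(x)$ is zero if $x$ is orthogonal to no vector of the group. Otherwise it is a fair bit. It therefore suffices to compute $f$ on $\mathcal U$ for every group.

Interpolate a curve $\Gamma:\mathbb F\to\mathbb F^D$ of degree below $n$ through $\mathcal U$, and evaluate it on all of $\mathbb F$. The polynomial $f\circ\Gamma$ has degree below $q/2$. By Lemma 9, we can recover it from a table with at most $q/4$ wrong values. All these steps take time $\widetilde O(n)$.

An *item* is a pair $(t,i)\in\mathbb F\times[\log_2q]$. Let $c_{t,i}\in\{0,\dots,m\}$ count the indices $j$ for which bit $i$ of $p_j(\Gamma(t))$ is one. The parity of $c_{t,i}$ is bit $i$ of $f(\Gamma(t))$. We find the counts by simultaneous binary searches, in $J=\lceil\log_2(m+1)\rceil$ rounds. In each round, every item compares its count with its own half-integer threshold $\tau\in(0,m)$.

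**One round of comparisons.** Use the CMDP of Section III-A with $H=|A|=2$ and one state $(t,i,\Gamma(t),\tau)$ per item. There are $N=q\log_2q$ states. Run the agent for $K=\lceil N\log N\rceil=O(n\log^4n)$ episodes.

For each episode, draw $j\in[m]$ and $u\in[2m]$ uniformly and independently. Rewards at step one are zero. At step two, the first action earns bit $i$ of $p_j(\Gamma(t))$, and the second earns $\mathbb 1\{u\le2\tau\}$. This is an explicit instance of polylogarithmic size.

The two mean rewards are $c_{t,i}/m$ and $\tau/m$, which differ by at least $1/(2m)$. Let $R=O(K^\rho)$ bound the agent's expected regret. The agent then takes the worse action at most $2mR$ times in expectation.

Answer each comparison according to the action taken at the first visit to its state. The expected number of unvisited states is at most $Ne^{-K/N}\le1$. So the round has at most $1+2mR$ wrong answers in expectation.

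**Decoding.** Over all rounds, the expected number of wrong answers is at most

$$J(1+2mR)=O(n\log n)\le q/16 .$$

With probability at least $3/4$, at most $q/4$ values of $f\circ\Gamma$ are wrong, and decoding succeeds. Repeat $O(\log n)$ times with the same $f$ and take the majority result. Then all groups succeed with high probability.

The total time is

$$\widetilde O\big(n^\rho(n+n^{2-\rho-\zeta})\big)=\widetilde O\big(n^{1+\rho}+n^{2-\zeta}\big).$$

A constant number of repetitions with fresh bits $\epsilon_j$ decides the problem with bounded error. Since $\rho<1$, this contradicts Assumption 1. ∎

## Appendix G. Proof of Theorem 3

Take $\xi=\delta/(3H^2K)$. By Lemma 3, the sampler is called at most $3HK$ times. By Lemma 2, the run can be coupled with a run using exact samples so that they agree with probability at least $1-\delta$. The value of each implemented policy is within $H^2\xi$ of that of $\pi^k$. Lemmas 3 and 4 now give the regret and violation bounds.

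A draw uses $n_1$ lookups. By Lemma 2 and (4), the expected total is

$$O\big(HK|A|n_1\big)=\widetilde O\big(HK|A|(1+H^2K^2/R^2)\big)=\widetilde O\big(|A|H^3K^3/R^2\big),$$

where the last step uses $R\le HK$. A draw also takes $(n_1+n_2)\cdot\mathrm{poly}(d,H,B,\log K)$ arithmetic operations. Using (4) again, with $W\le R$, gives the stated count. ∎

## Appendix H. Auxiliary Lemmas

**Lemma 5** (Lemmas 1 and 2 of [1] and the optimism lemma in its appendix; see also [3], [4]). Let $K\ge d^3H^3$. The weighted ridge regression of [1] produces functions

$$Q^\ell_{k,h}=\Big[\ell_h^k+\langle\widehat\theta^\ell_{k,h},\phi_{V^\ell_{k,h+1}}\rangle+\widehat\beta_k\|\phi_{V^\ell_{k,h+1}}\|_{(\widehat\Sigma^\ell_{k,h})^{-1}}\Big]_{[0,H-h+1]}$$

that satisfy (C1) with $R_0=\sqrt{d^2H^3K}+\sqrt{dH^4K}$. At each step it needs the integrals of $V^\ell_{k,h+1}$ and of its square, and the value of $V^\ell_{k,h+1}$ at the observed next state. The proofs in [1] require only that $\pi^k$ and $r^k$ be fixed before episode $k$. They do not use the policy update rule.

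**Lemma 6** ([23], Theorem 2 and Lemma 11). Consider ridge regression with regularizer $1/B^2$ and predictable covariates $\|x_k\|_2\le1$. Suppose that the responses lie in $[0,1]$ and have conditional means $\langle x_k,\theta^*\rangle$, where $\|\theta^*\|_2\le B$. With probability at least $1-\delta$, for all $k\le K$,
$$\|\widehat\theta_k-\theta^*\|_{\Sigma_k}\le1+\sqrt{d\log((1+KB^2)/\delta)}.$$
Moreover, $\sum_k\min\{1,\|x_k\|^2_{\Sigma_k^{-1}}\}\le2d\log(1+KB^2/d)$.

**Lemma 7** ([24], Lemma 1). Let $Q_h$ be arbitrary, let $V_h(s)=\langle\pi'_h(\cdot|s),Q_h(s,\cdot)\rangle$, and let $V_{H+1}=0$. For every policy $\pi$,
$$(V_1^{\ell,\pi}-V_1)(s_1)=\mathbb E_\pi\sum_h\Big[\langle(\pi_h-\pi_h')(\cdot|s_h),Q_h(s_h,\cdot)\rangle+(\ell_h+P_hV_{h+1}-Q_h)(s_h,a_h)\Big].$$

**Lemma 8** (see [25]). Over at most $K$ rounds with gains in $[0,G]$, exponential weights with rate $\eta$ and a uniform start has regret at most $\log|A|/\eta+\eta KG^2/8$. Projected gradient ascent on $[0,1]$, with slopes in $[-C,C]$ and step $1/(C\sqrt K)$, has regret at most $C\sqrt K$ from any starting point.

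**Lemma 9** ([26], [27]). Over a field of size $q$, interpolation and multipoint evaluation of polynomials of degree below $q$ take time $q\,\mathrm{polylog}\,q$. In the same time, a polynomial of degree below $q/2$ can be recovered from its $q$ values when at most $q/4$ of them are wrong.
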